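# A Short Proof of the Regret Bound for Adversarial Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sussex, Sessa, Makarova and Krause (2024) bound the regret of CBO-MW, an algorithm that intervenes on an unknown causal model in the presence of an adversary. Their proof imports a round-by-round analysis of error propagation from an earlier paper. We replace that analysis with two short lemmas. We measure the error at each node by one number, its $L^2$ norm over all rounds and all noise values, and the triangle inequality reduces the graph argument to a scalar recursion. Apart from these lemmas, we use only standard facts about a single Gaussian process and about multiplicative weights. The resulting bound is explicit and stronger than the original: the leading factor $m$ for the number of nodes disappears, and the factor $\Delta^N$ for in-degree $\Delta$ and depth $N$ becomes $\Delta^{N/2}$.

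## 1 Introduction

How much can an optimistic causal model overestimate the rewards that an agent collects? This question is the core of the regret guarantee for *Causal Bayesian Optimization with Multiplicative Weights* (CBO-MW), which is Theorem 1 of Sussex et al. (2024). CBO-MW runs multiplicative weights on optimistic reward estimates. Its regret is therefore at most that of multiplicative weights plus the total overestimate.

Two things make the overestimate harder to bound than in standard Bayesian optimization. First, an error at one node changes the inputs of its descendants. Second, these inputs are noisy. The overestimate involves posterior variances *averaged over the noise*, whereas information gain controls variances at the inputs that were *observed*.

We treat both difficulties with one norm, taken jointly over rounds and noise. Markov's inequality shows that averaging over the noise increases a node's total uncertainty by at most a factor $\kappa$ of order $\sqrt{\log(m/\delta)}$. At a root there is no increase, because a root's input contains no noise. The roots are also the base case of the recursion over the graph. As a result, $\kappa$ is only added to the growth rate per layer, which already contains a term of at least that order.

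## 2 Background and Problem Statement

We work in the setting of Sussex et al. (2024) and write $[m]=\{0,\dots,m\}$.

**Structural causal models.** A known directed acyclic graph has topologically ordered nodes $[m]$. Node $i$ has parents $\mathrm{pa}_i$, and it is a *root* if it has none. The mechanisms $F=(f_i)_{i\in[m]}$ are unknown.

**Interventions.** The agent picks $a=(a_i)_i$ from a finite set $\mathcal A$, and the adversary picks $a'=(a_i')_i$. The nodes then take the values

$$x_i=f_i(s_i)+\omega_i,\qquad s_i=\big((x_j)_{j\in \mathrm{pa}_i},\,a_i,\,a_i'\big). \tag{1}$$

The noise variables $\omega_i\in[-1,1]$ are independent and centered, with known laws. The reward is $x_m\in[0,1]$, and its mean is $r(a,a')=\mathbb E_\omega[x_m\mid F,a,a']$.

**Problem statement.** In round $t$, the players choose $a_t$ and $a_t'$ independently given the past. A fresh noise vector $\omega_t$ is drawn. The agent then sees $a'_t$ and all node values.

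**Performance metric.** The agent's regret is

$$R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T r(a,a_t')-\sum_{t=1}^T r(a_t,a_t').$$

**Regularity assumptions.** Each $f_i$ lies in a reproducing kernel Hilbert space (RKHS) of continuous functions on a Euclidean domain $\mathcal S_i$. Its kernel satisfies $k_i\le1$, and $\|f_i\|_{k_i}\le \mathcal B_i\le\mathcal B$. We fix $\rho_i\in(0,1]$ such that $\omega_i$ is $\rho_i$-sub-Gaussian. By Hoeffding's lemma, $\rho_i=1$ always qualifies.

## 3 Related Work

**Causal Bayesian optimization.** To our knowledge, the only earlier proof of the theorem is that of Sussex et al. (2024). It relies on the analysis of model-based causal Bayesian optimization by Sussex et al. (2023), which builds on Curi et al. (2020). From these works we take the device of running two models on the same noise, and the one-node estimate (5) below. Zhang and Lu (2026) use a round-by-round induction of the same kind to bound the Bayesian regret of Thompson sampling. Xu et al. (2023) analyze nested functions that have no process noise and whose components can be queried separately.

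**Causal bandits.** The argument closest to ours is the compounding error lemma of Yan et al. (2024). It bounds each node's error, summed over rounds, in terms of the node's depth, and so avoids a polynomial factor in the number of nodes. We borrow this order of summation. Yan et al. bound expected regret without an adversary, and they require every candidate mechanism to be Lipschitz. We add the joint $L^2$ norm and the treatment of noisy inputs, which gives the high-probability bound without an extra factor.

**Online learning and martingales.** The reduction to multiplicative weights through optimistic estimates is due to Sessa et al. (2019). Lemma 1 is an instance of a classical principle: the compensator of a bounded increasing process has an exponential moment (see Garsia, 1973). We prove the case that we need.

## 4 Method

We recall CBO-MW to fix notation.

### 4.1 Calibrated models

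Each node has its own Gaussian process (GP) model. Consider node $i$ after $t$ rounds. Let $\mathbf x_t$ collect its observed values, let $\mathbf K_t$ be the kernel matrix of its observed inputs, and let $\mathbf k_t(s)$ collect the kernel values between these inputs and $s$. The posterior mean and variance are

$$\mu_{i,t}(s)=\mathbf k_t(s)^\top(\mathbf K_t+\rho_i^2I)^{-1}\mathbf x_t,\qquad 
\sigma_{i,t}^2(s)=k_i(s,s)-\mathbf k_t(s)^\top(\mathbf K_t+\rho_i^2I)^{-1}\mathbf k_t(s).$$

For a parameter $\beta_t$, the plausible models in round $t$ are

$$\mathcal M_t=\Big\{\tilde F=(\tilde f_i)_i:\ \|\tilde f_i\|_{k_i}\le\mathcal B_i\ \text{ and }\ |\tilde f_i-\mu_{i,t-1}|\le\beta_t\sigma_{i,t-1}\text{ on }\mathcal S_i,\ \text{ for all } i\Big\}.$$

### 4.2 The CBO-MW algorithm

The optimistic reward estimate is

$$\mathrm{UCB}_t(a,a')=\sup_{\tilde F\in\mathcal M_t}\mathbb E_\omega[x_m\mid\tilde F,a,a'].$$

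As this definition presupposes, $\mathcal S_i$ contains the inputs generated by plausible models as well as the true inputs. Let $\hat y_t(a)$ be $\mathrm{UCB}_t(a,a_t')$ clipped to $[0,1]$. CBO-MW draws $a_t$ from

$$w^t(a)\ \propto\ \exp\Big(\tau\sum_{j<t}\hat y_j(a)\Big). \tag{2}$$

Sussex et al. (2024) clip only from above. Clipping from below, with $\sup\emptyset=-\infty$, keeps $\hat y_t$ defined and bounded when calibration fails. It has no effect while $F\in\mathcal M_t$, since then $\mathrm{UCB}_t\ge r\ge0$. The two versions therefore coincide on the event constructed in our proof, and the theorem holds for both.

## 5 Analysis

As in the original theorem, we assume that every $f_i$ is $L_f$-Lipschitz and every $\sigma_{i,t}$ is $L_\sigma$-Lipschitz, in the Euclidean norm. The maximum information gain is

$$\gamma_t=\max_{i\in[m]}\ \sup_{s^1,\dots,s^t\in\mathcal S_i}\ \tfrac12\log\det\Big(I+\rho_i^{-2}\big[k_i(s^j,s^l)\big]_{j,l\le t}\Big),\qquad\gamma_0=0 .$$

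Let $\Delta=\max_i|\mathrm{pa}_i|$, and let $N$ be the largest number of edges in a directed path that ends at node $m$.

**Theorem 1.** *Fix $T\ge 1$ and $\delta\in(0,1)$, and put $\kappa=\sqrt{2\log(6(m+1)/\delta)}$. Run CBO-MW with $\tau=\sqrt{8\log|\mathcal A|/T}$ and $\beta_t\ge\mathcal B+\sqrt{2\gamma_{t-1}+\kappa^2}$. Let*

$$\beta=\max_{t\le T}\beta_t,\qquad \Lambda=\kappa+\sqrt\Delta\,(L_f+2\beta L_\sigma).$$

*Then, with probability at least $1-\delta$,*

$$R(T)\le\sqrt{\tfrac T2\log|\mathcal A|}+\sqrt{\tfrac T2\log(2/\delta)}+2\beta\Lambda^N\sqrt{3T\gamma_T}. \tag{3}$$

The proof is in Appendix A.1.

**Comparison with the original bound.** To pass to order notation, we read $L_f$, $L_\sigma$ and $\log(m/\delta)$ as being at least $1$, and we let $\mathcal O(\cdot)$ hide factors $c^N$ with $c$ absolute. The original proof needs conventions of this kind too, since it replaces $(1+L_f+2\beta L_\sigma)^N$ by $\mathcal O(\beta^NL_\sigma^NL_f^N)$. Inequality (3) needs none of them.

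The smallest admissible $\beta_t$ has the prescribed order $\mathcal O\big(\mathcal B+\sqrt{\gamma_{t-1}+\log(m/\delta)}\big)$. Since $1\le\kappa\le\beta$, we have $\Lambda^N\le(4\beta\sqrt\Delta L_\sigma L_f)^N$. For any admissible $\beta_t$ of that order, (3) thus gives

$$R(T)=\mathcal O\Big(\sqrt{T\log|\mathcal A|}+\sqrt{T\log(2/\delta)}+\big(\mathcal B+\sqrt{\gamma_T+\log(m/\delta)}\big)^{N+1}\Delta^{N/2}L_\sigma^NL_f^N\sqrt{T\gamma_T}\Big).$$

This is Theorem 1 of Sussex et al. (2024), with $\Delta^{N/2}$ in place of their $m\Delta^N$.

**Comparison with the original proof.** The original proof makes two appeals to Sussex et al. (2023), and ours makes neither.

The first is to their Lemma 4, which ends a chain of lemmas bounding the error in *each round* by the uncertainties of *all nodes*. We never need a bound for a single round. Our induction carries one number per node and takes one line.

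The second is to the proof of their Theorem 1, in order to bound noise-averaged variances by $\gamma_T$. Our Lemma 1 proves this step directly. It also accounts for a failure probability that does not appear in the original union bound. Some such probability is necessary. Suppose a node's input is a uniform sign and its kernel is $(1+ss')/2$. If the first $T$ signs are all $+1$, the variance at $-1$ remains $1$. The averaged variances then sum to at least $T/2$, although the information gain is $\mathcal O(\log T)$.

## 6 Conclusion

Once errors are measured in $L^2$ over rounds and noise, the graph-dependent part of the analysis of CBO-MW reduces to Markov's inequality, the triangle inequality and a scalar recursion. This proves the original guarantee for the same algorithm under the same assumptions, with explicit constants and a better dependence on the graph.

## A Appendix

### A.1 Proof of Theorem 1

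We use three standard facts, on which the original proof also rests. None of them involves the graph. Appendix A.2 derives them with the constants stated here. Let $\varepsilon\in(0,1)$.

**(F1) Confidence** (Abbasi-Yadkori, 2013). For a fixed node $i$, with probability at least $1-\varepsilon$,

$$|f_i-\mu_{i,t}|\le\big(\mathcal B+\sqrt{2\gamma_t+2\log(1/\varepsilon)}\big)\,\sigma_{i,t}\quad\text{on }\mathcal S_i,\text{ for all }t\ge0 .$$

**(F2) Information gain** (Srinivas et al., 2010). If $s^1,\dots,s^T$ are the inputs observed at node $i$, then $\sum_{t=1}^T\sigma_{i,t-1}^2(s^t)\le3\gamma_T$.

**(F3) Multiplicative weights** (Cesa-Bianchi and Lugosi, 2006, Corollary 4.2). Let $\hat y_t:\mathcal A\to[0,1]$. Suppose that, given the past and $\hat y_t$, the action $a_t$ has law (2) with $\tau=\sqrt{8\log|\mathcal A|/T}$. Then, with probability at least $1-\varepsilon$,

$$\max_a\sum_{t=1}^T\hat y_t(a)-\sum_{t=1}^T\hat y_t(a_t)\le\sqrt{\tfrac T2\log|\mathcal A|}+\sqrt{\tfrac T2\log(1/\varepsilon)} .$$

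For a sequence $g=(g_t)_{t\le T}$ of functions of a noise vector $\omega$, define

$$\|g\|=\Big(\sum_{t=1}^T\mathbb E_\omega\big[g_t(\omega)^2\big]\Big)^{1/2}.$$

Here $\mathbb E_\omega$ integrates over $\omega$ alone, with the run of the algorithm held fixed. Let $x_{i,t}(\omega)$ and $s_{i,t}(\omega)$ be the values and inputs that (1) produces from the actions $a_t,a_t'$ and the noise $\omega$. The agent observes these at $\omega=\omega_t$. The *width* of node $i$ is the sequence $u_i$ given by

$$u_{i,t}(\omega)=\sigma_{i,t-1}\big(s_{i,t}(\omega)\big).$$

**Lemma 1 (Width Lemma).** *If $i$ is a root, then $\|u_i\|\le\sqrt{3\gamma_T}$. For any node $i$, we have $\|u_i\|\le\kappa\sqrt{3\gamma_T}$ with probability at least $1-2e^{-\kappa^2/2}$.*

*Proof.* By (F2), every run satisfies $\sum_tu_{i,t}(\omega_t)^2\le3\gamma_T$. At a root, $u_{i,t}$ does not depend on $\omega$, which proves the first claim.

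For the second, we may assume $\gamma_T>0$, since otherwise all widths vanish. Put

$$\xi_t=\frac{u_{i,t}(\omega_t)^2}{6\gamma_T},\qquad p_t=\frac{\mathbb E_\omega[u_{i,t}(\omega)^2]}{6\gamma_T},$$

so that $\sum_t\xi_t\le\frac12$. Because $\omega_t$ is fresh, $p_t$ is the conditional mean of $\xi_t$ given the earlier rounds and $a_t,a_t'$. In particular $p_t\le\frac12$. Conditioning successively gives

$$1=\mathbb E\prod_{t=1}^T\frac{1-\xi_t}{1-p_t}\ \ge\ \frac12\,\mathbb E\exp\Big(\frac{\|u_i\|^2}{6\gamma_T}\Big),$$

where we used $\prod_t(1-\xi_t)\ge1-\sum_t\xi_t\ge\frac12$ and $1-p_t\le e^{-p_t}$. Markov's inequality now yields $\Pr(\|u_i\|^2>3\gamma_T\kappa^2)\le2e^{-\kappa^2/2}$. ∎

**Lemma 2 (Overestimate Lemma).** *Fix a run in which $F\in\mathcal M_t$ for all $t\le T$ and the bounds of Lemma 1 hold at every node. Then*

$$\sum_{t=1}^T\big[\mathrm{UCB}_t(a_t,a_t')-r(a_t,a_t')\big]\le2\beta\Lambda^N\sqrt{3T\gamma_T}. \tag{4}$$

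*Proof.* Choose any $\tilde F_t\in\mathcal M_t$ for each $t$. Let $\tilde x_{i,t}(\omega)$ and $\tilde s_{i,t}(\omega)$ be the values and inputs that $\tilde F_t$ produces from $a_t,a_t',\omega$, and set $d_{i,t}=|\tilde x_{i,t}-x_{i,t}|$. Both models lie in $\mathcal M_t$, so their $i$th mechanisms differ by at most $2\beta\sigma_{i,t-1}$. Omitting the round and $\omega$ from the notation,

$$\begin{aligned}
d_i=|\tilde f_i(\tilde s_i)-f_i(s_i)|&\le2\beta\sigma_i(\tilde s_i)+L_f|\tilde s_i-s_i|\\
&\le2\beta u_i+(L_f+2\beta L_\sigma)\Big(\sum_{j\in\mathrm{pa}_i}d_j^2\Big)^{1/2}.
\end{aligned}\tag{5}$$

The last square root has norm $\big(\sum_{j\in\mathrm{pa}_i}\|d_j\|^2\big)^{1/2}\le\sqrt\Delta\max_{j\in\mathrm{pa}_i}\|d_j\|$, where an empty maximum is $0$. By the triangle inequality,

$$\|d_i\|\le2\beta\|u_i\|+(\Lambda-\kappa)\max_{j\in\mathrm{pa}_i}\|d_j\|. \tag{6}$$

Put $C=2\beta\sqrt{3\gamma_T}$. We claim that $\|d_i\|\le C\Lambda^n$ whenever every path ending at $i$ has at most $n$ edges. For $n=0$, the node is a root, and the claim follows from (6) and the first bound of Lemma 1. For $n\ge1$, the claim for $n-1$ applies to every parent. Then (6), the second bound of Lemma 1 and $\Lambda\ge1$ give

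$$\|d_i\|\le\kappa C+(\Lambda-\kappa)C\Lambda^{n-1}\le C\Lambda^n .$$

At the reward node, Cauchy–Schwarz yields

$$\sum_{t=1}^T\mathbb E_\omega[\tilde x_{m,t}-x_{m,t}]\le\sqrt T\,\|d_m\|\le\sqrt T\,C\Lambda^N .$$

Taking the supremum over $\tilde F_1,\dots,\tilde F_T$ proves (4). ∎

*Proof of Theorem 1.* Note that $e^{-\kappa^2/2}=\delta/(6(m+1))$. We intersect three events.

1. Apply (F1) at every node with $\varepsilon=e^{-\kappa^2/2}$. This gives $F\in\mathcal M_t$ for all $t\le T$, except with probability $\delta/6$.
2. The bounds of Lemma 1 hold at every node, except with probability $\delta/3$.
3. The bound of (F3) holds with $\varepsilon=\delta/2$. It applies because $\hat y_t$ depends only on the earlier rounds and $a_t'$.

All three hold with probability at least $1-\delta$. In that case, $F\in\mathcal M_t$ and $0\le r\le1$ imply

$$r(a,a_t')\le\hat y_t(a)\le\mathrm{UCB}_t(a,a_t')\qquad\text{for all }a\text{ and }t\le T .$$

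Therefore

$$R(T)\le\Big[\max_a\sum_{t=1}^T\hat y_t(a)-\sum_{t=1}^T\hat y_t(a_t)\Big]+\sum_{t=1}^T\big[\mathrm{UCB}_t(a_t,a_t')-r(a_t,a_t')\big].$$

Bounding the first term by (F3) and the second by Lemma 2 gives (3). ∎

#### A.1.1 The role of the RKHS constraint

The proof never uses the constraint $\|\tilde f_i\|_{k_i}\le\mathcal B_i$ on the competing models. Theorem 1 therefore also covers the exact reparameterized oracle of Sussex et al. (2024), which maximizes over all measurable functions in the confidence bands.

Keeping the constraint can improve the bound. Suppose that, for each $i$, all functions of RKHS norm at most $\mathcal B_i$ are $L$-Lipschitz, an assumption like that of Yan et al. (2024). Splitting (5) at $\tilde f_i(s_i)$ then gives $d_i\le2\beta u_i+L|\tilde s_i-s_i|$. The rest of the proof is unchanged, so (3) holds with $\Lambda=\kappa+\sqrt\Delta L$, which does not grow with $T$.

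### A.2 The standard facts

These are the usual derivations, included so that the constants can be checked. For (F1) and (F2), we fix a node, drop its index, and write $s^t$ and $\omega^t$ for its input and noise in round $t$.

**(F1).** Let $\phi_s=k(s,\cdot)$, and define

$$V_t=\rho^2I+\sum_{j\le t}\phi_{s^j}\otimes\phi_{s^j},\qquad S_t=\sum_{j\le t}\omega^j\phi_{s^j}.$$

Reveal the noise round by round, and in topological order within each round. Then $s^t$ is determined before $\omega^t$ is revealed, and $\omega^t$ is conditionally $\rho$-sub-Gaussian. The RKHS is separable because it consists of continuous functions on a Euclidean domain.

Under these conditions the self-normalized inequality applies (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). It states that, with probability at least $1-\varepsilon$, for all $t$,

$$\rho^{-2}\|V_t^{-1/2}S_t\|_k^2\le\log\det(I+\rho^{-2}\mathbf K_t)+2\log(1/\varepsilon).$$

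The right side is at most $2\gamma_t+2\log(1/\varepsilon)$. In operator form, the posterior satisfies $\mu_t-f=V_t^{-1}(S_t-\rho^2f)$ and $\sigma_t(s)=\rho\|V_t^{-1/2}\phi_s\|_k$. Cauchy–Schwarz and $V_t\succeq\rho^2I$ then give

$$|\mu_t(s)-f(s)|\le\big(\rho^{-1}\|V_t^{-1/2}S_t\|_k+\mathcal B\big)\,\sigma_t(s).$$

**(F2).** For $v\in[0,1]$ and $\rho\le1$, we have $v\le\frac32\log(1+\rho^{-2}v)$. Expanding the determinant by successive Schur complements,

$$\sum_{t=1}^T\sigma_{t-1}^2(s^t)\le\tfrac32\sum_{t=1}^T\log\big(1+\rho^{-2}\sigma_{t-1}^2(s^t)\big)=\tfrac32\log\det(I+\rho^{-2}\mathbf K_T)\le3\gamma_T .$$

**(F3).** The case $|\mathcal A|=1$ is trivial. Otherwise, let $W_t=\sum_a\exp\big(\tau\sum_{j\le t}\hat y_j(a)\big)$. Hoeffding's lemma gives $\log(W_t/W_{t-1})\le\tau\langle w^t,\hat y_t\rangle+\tau^2/8$. Summing over $t$,

$$\max_a\sum_{t=1}^T\hat y_t(a)-\sum_{t=1}^T\langle w^t,\hat y_t\rangle\le\frac{\log|\mathcal A|}{\tau}+\frac{\tau T}8=\sqrt{\tfrac T2\log|\mathcal A|}.$$

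The terms $\langle w^t,\hat y_t\rangle-\hat y_t(a_t)$ are martingale differences, each with conditional range at most $1$. By the Azuma–Hoeffding inequality, their sum exceeds $\sqrt{(T/2)\log(1/\varepsilon)}$ with probability at most $\varepsilon$.
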